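# Far-Lookahead Sharpness-Aware Minimization: Dimension-Free Guarantees under Hessian Spectral Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) is defined by a minimax problem, but SAM and its lookahead variants only linearize the inner maximization. We show that a much longer, random lookahead solves this maximization globally. The method evaluates SAM's perturbation formula at Gaussian lookahead points and keeps the best result. Assume exact values and gradients, and a Hessian whose nuclear norm is bounded on the whole space. Then the method reaches any accuracy at any fixed radius, with a number of queries independent of the dimension. The loss may be nonconvex, and its Hessian eigenvectors may vary from point to point. The cost is exponential in a power of the inverse accuracy in general, and polynomial when the Hessian has bounded rank. Lower bounds show that both behaviors are unavoidable. With bounded gradients, we obtain convergence to stationary points of the true SAM objective, and an exact threshold. For losses whose Hessian eigenvalues are dominated by a given sequence, the SAM problem on a ball of weights is globally solvable at dimension-free cost if and only if the sequence is summable.

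## 1 Introduction

Flat minima of the training loss are often associated with good generalization. SAM (Foret et al., 2021) seeks them by minimizing the worst loss within distance $\rho$ of the weights. The worst perturbation is hard to compute, so SAM guesses it from the gradient at the current weights.

Anonymous (n.d.) argues that this update is myopic, and adds an extra-gradient or optimistic lookahead to collect more information about the landscape. That analysis lets $\rho$ shrink with the number of iterations and bounds the gradient of the unperturbed loss. The paper notes that neither SAM nor the new methods need reach an exact stationary point of the minimax problem. Can looking ahead solve that problem at a fixed radius?

Under smoothness alone, the inner maximization needs exponentially many queries in the dimension $d$ (Nemirovski & Yudin, 1983). The hard losses, however, curve strongly in every direction, while measured Hessians have a few large eigenvalues and many small ones (Ghorbani et al., 2019). It is not obvious that this helps. The important directions are unknown, can change with the weights, and can be invisible near the current point.

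In this paper, we show that a bound on the eigenvalues is enough, provided that it holds everywhere and the algorithm looks far enough. There are four contributions:

(i) We propose Far-Lookahead SAM (FL-SAM), whose lookahead distance grows like $\rho\sqrt d$. We show that this growth is necessary.

(ii) We prove that one lookahead gradient approximates any prescribed gradient from the perturbation ball, with a probability controlled by the Hessian eigenvalues alone. As a result, FL-SAM solves the inner problem globally.

(iii) For losses that also have bounded gradients, we prove convergence to stationary points of the true SAM objective at a fixed radius.

(iv) We give lower bounds for all randomized algorithms. For bounded rank and for bounded nuclear norm, we determine the logarithm of the inner problem's query complexity up to a constant factor. We also identify exactly which eigenvalue profiles allow a dimension-free algorithm.

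## 2 Background

**Sharpness-Aware Minimization.** For a loss $L:\mathbb R^d\to\mathbb R$, the problem is
$$\min_w\ \phi(w),\qquad \phi(w):=\max_{\|\epsilon\|\le\rho}L(w+\epsilon).\tag{1}$$
A feasible $\epsilon$ is *$\gamma$-optimal* at $w$ if $L(w+\epsilon)\ge\phi(w)-\gamma$. A *query* returns $L(x)$ and $\nabla L(x)$ at any chosen $x\in\mathbb R^d$.

If $L$ is $\beta$-smooth, then $\phi$ is $\beta$-weakly convex. Following Davis & Drusvyatskiy (2019), we use the Moreau envelope
$$\Phi(w)=\min_z\ \phi(z)+\beta\|z-w\|^2,$$
and call $w$ *$\delta$-stationary* if $\|\nabla\Phi(w)\|\le\delta$. If $z$ is the minimizer, then $\nabla\Phi(w)=2\beta(w-z)$, and this vector is a subgradient of $\phi$ at $z$.

At a fixed radius, SAM has an error floor even for $\|\nabla L\|$ (Si & Yun, 2023; Adly & Le, 2026). Gradient descent finds stationary points of $\phi$ if a global maximization oracle is supplied (Jin et al., 2020). Ostrovskii et al. (2021) replace that oracle by Taylor approximation, which requires the radius to be small in terms of the target accuracy. For general constrained minimax problems, even first-order equilibria need exponentially many queries (Bernasconi et al., 2026).

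**Lookahead and noise in SAM.** The SAM+EG-AMO update of Anonymous (n.d.) computes a perturbation from the gradient at a point one descent step ahead. Random SAM (Liu et al., 2022) evaluates the ascent gradient at a Gaussian point in order to smooth the loss. Gong & Li (2025) use exponentially tilted averages of random perturbations. Our update is close to the first two in form. What is new is the choice of scale, the selection among samples, and the global guarantee.

**Effective dimension.** Random embeddings (Wang et al., 2016) and active subspaces (Constantine et al., 2014) exploit one fixed low-dimensional subspace. Summability conditions characterize tractable integration when the important coordinates are known (Sloan & Woźniakowski, 1998). Hessian trace bounds reduce the dimension dependence of convex optimization and of finding stationary points (Yue et al., 2023). We know of no earlier dimension-free guarantee for global nonconvex optimization that assumes only pointwise bounds on the Hessian eigenvalues.

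## 3 Far Lookahead in SAM

Consider $L(x)=h(\langle v,x\rangle)$, where $v$ is an unknown unit vector and $h$ is zero up to $\rho/2$ and then rises. The Hessian has rank at most one. The loss is flat around the origin, yet the perturbation $\rho v$ raises it substantially.

### 3.1 Short lookahead

A natural attempt is to explore a few multiples of $\rho$ around the weights. The example defeats this, by a spherical-cap argument familiar from ridge-function recovery (Fornasier et al., 2012).

**Proposition 3.1.** *Suppose a randomized algorithm makes $N$ queries, all within distance $r\ge\rho$ of $w$. Suppose it returns a $(\beta\rho^2/10)$-optimal perturbation with probability at least $2/3$ on every convex $\beta$-smooth loss with Hessian rank at most one. Then*
$$r\ge\rho\sqrt{\frac{d}{8\log(2N+2)}}.$$

### 3.2 FL-SAM

Now perturb *each coordinate* by an amount comparable to $\rho$. The resulting point has a component of order $\rho$ along $v$ with constant probability. Its gradient then points along $v$, and SAM's normalization returns $\rho v$.

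Algorithm 1 applies this idea to a general loss. It uses the slightly softened normalization
$$\Gamma_{\rho,c}(g)=\frac{\rho g}{\sqrt{\|g\|^2+c^2}},$$
which can also reach maximizers inside the ball.

> **Algorithm 1: Far-Lookahead SAM (FL-SAM).**
>
> **Input:** $w_0$, radius $\rho$, learning rate $\eta$, iterations $T$, parameters $\kappa,n,c$.
>
> **for** $t=0,\dots,T-1$ **do**
> 1. Sample $\hat w_j=w_t+(\rho/\sqrt\kappa)\,\xi_j$ for $j=1,\dots,n$, with independent $\xi_j\sim\mathcal N(0,I_d)$.
> 2. Set $\hat\epsilon_j=\Gamma_{\rho,c}(\nabla L(\hat w_j))$.
> 3. Let $\epsilon_t$ be the $\hat\epsilon_j$ with the largest $L(w_t+\hat\epsilon_j)$.
> 4. Set $w_{t+1}=w_t-\eta\nabla L(w_t+\epsilon_t)$.

The lookahead distance is about $\rho\sqrt{d/\kappa}$. For constant success probability we will take $\log n=\Theta(\kappa)$, so this distance matches Proposition 3.1 up to a constant.

## 4 Analysis

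All proofs are in Appendix A.

### 4.1 Hessian spectrum

**Assumption 4.1.** *($\beta$-smoothness) $L$ is $C^2$ and $\|\nabla^2L(x)\|\le\beta$ for all $x\in\mathbb R^d$.*

**Assumption 4.2.** *(Bounded gradient) $\|\nabla L(x)\|\le G$ for all $x\in\mathbb R^d$.*

Assumption 4.1 is in force throughout. Assumption 4.2 is used only where stated. For a symmetric matrix $A$ with eigenvalues $h_i$, let $s_u(A)=\sum_i\min\{u,|h_i|\}$. Define
$$S(u)=\sup_{x\in\mathbb R^d}s_u(\nabla^2L(x)),\qquad K(\theta)=\int_\theta^\infty\frac{S(u)}{u^2}\,du.$$
The quantity $K(\theta)$ will replace the dimension. Direct integration bounds it in two cases.

- **Outliers and bulk.** Suppose that, at every point, all but $k$ of the eigenvalues have absolute values summing to at most $\tau$. Then, for $\theta\le\beta$,
$$K(\theta)\le k\left(1+\log\frac\beta\theta\right)+\frac\tau\theta.\tag{2}$$
Here $\tau=0$ is a rank bound, and $k=0$ is the nuclear-norm bound $\|\nabla^2L\|_*\le\tau$.

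- **Decay profile.** We say that $L$ has *profile* $\lambda_1\ge\lambda_2\ge\dots\ge0$ if, at every point, the $i$th largest eigenvalues of $\nabla^2L$ and of $-\nabla^2L$ are both at most $\lambda_i$. Then $S(u)\le2\sum_i\min\{u,\lambda_i\}$, so
$$K(\theta)\le4\sum_i\log(1+\lambda_i/\theta).\tag{3}$$

Neither condition requires a fixed low-dimensional subspace. For instance, let $\chi_2,\dots,\chi_d$ be disjointly supported translates of a smooth bump. Then $\sum_{j\ge2}\chi_j(x_1)\sin x_j$ has Hessian rank at most two and depends on all $d$ directions.

As a second example, train the first layer of a two-layer network whose output weights have $\ell_1$-norm at most one. Let the inputs have norm at most one, and let the activation and the scalar loss have first and second derivatives bounded by one. The Gauss–Newton part of the Hessian and the remainder each have nuclear norm at most one. Thus $\tau=2$ for every width, input dimension and sample size.

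### 4.2 The inner maximization

The central fact is that every gradient in the perturbation ball can be seen from far away.

**Theorem 4.3.** *Let $\theta>0$, $\kappa\ge\max\{1,K(\theta)\}$ and $\hat w\sim\mathcal N(w,\rho^2I/\kappa)$. For every $a$ with $\|a-w\|\le\rho$,*
$$\Pr\left[\|\nabla L(\hat w)-\nabla L(a)\|\le4\rho\sqrt{\beta\theta}\right]\ge\tfrac14e^{-4\kappa}.$$

The proof has two ingredients. The first is a lower bound on Gaussian Laplace integrals that uses only Hessian eigenvalues. The second is to measure the gradient error by the progress of one implicit lookahead step. This avoids third derivatives, and so needs no control of the eigenvectors.

A worst perturbation on the sphere is parallel to the gradient there. Seeing that gradient therefore reveals the perturbation.

**Theorem 4.4.** *Let $0<\gamma\le\beta\rho^2$ and $c=\gamma/(2\rho)$. Set*
$$\theta=\frac{\gamma^3}{512\beta^2\rho^6}\ \text{ in general},\qquad\theta=\frac{\gamma}{6\rho^2}\ \text{ if $L$ is convex}.$$
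*If $\kappa\ge\max\{1,K(\theta)\}$ and $n\ge4e^{5\kappa}\log(1/p)$, then steps 1–3 of Algorithm 1 return a $\gamma$-optimal perturbation with probability at least $1-p$.*

The convex case is also a global optimization problem, since it maximizes a convex function.

Under a nuclear-norm bound, a different use of the lookahead points removes the cube of $\gamma$. The next result bounds queries only, and its post-processing is expensive.

**Theorem 4.5.** *If $\|\nabla^2L\|_*\le\tau$ everywhere and $\gamma\le\tau\rho^2$, then a $\gamma$-optimal perturbation can be found with probability at least $2/3$ using $\exp(O(\tau\rho^2/\gamma))$ queries.*

### 4.3 Convergence analysis

Theorem 4.4 supplies the oracle assumed by Jin et al. (2020). Their argument then gives the following rate for the true objective (1).

**Theorem 4.6.** *Let Assumption 4.2 hold, and let $\phi(w_0)-\inf\phi\le\Delta$. Choose $c$ and $\kappa$ as in Theorem 4.4, $n\ge4e^{5\kappa}\log(T/p)$, and $\eta=\sqrt{\Delta/(\beta G^2T)}$. With probability at least $1-p$, FL-SAM satisfies*
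$$\frac1T\sum_{t=0}^{T-1}\|\nabla\Phi(w_t)\|^2\le8G\sqrt{\frac{\beta\Delta}{T}}+8\beta\gamma.$$

The radius stays fixed, and $\gamma$ can be arbitrarily small. For example, suppose the Hessian has rank at most $k\ge1$ everywhere and $\delta\le\beta\rho$. Take $\gamma$ to be a small multiple of $\delta^2/\beta$. By (2) and Markov's inequality, a random iterate is $\delta$-stationary with probability at least $2/3$ after
$$\tilde O\left(1+\frac{\beta\Delta G^2}{\delta^4}\right)\left(\frac{C\beta\rho}{\delta}\right)^{30k}\tag{4}$$
queries, where $C$ is an absolute constant. This is polynomial in $1/\delta$ and independent of $d$.

### 4.4 Lower bounds and the exact threshold

**Theorem 4.7.** *There is an absolute constant $C$ such that the following hold for every randomized algorithm that makes $N$ queries and succeeds with probability at least $2/3$.*

*(a) Let $\gamma\le\lambda_1\rho^2/C$. Finding a $\gamma$-optimal perturbation for all losses with profile $(\lambda_i)$ requires*
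$$N+1\ge\frac13\prod_{i=1}^d\left(1+\frac{\rho^2\lambda_i}{C\gamma}\right)^{1/2}.$$

*(b) Let $2\le k\le d$ and $\gamma\le\lambda\rho^2/C$. The same task for convex $\lambda$-smooth losses of Hessian rank at most $k$ requires*
$$N+1\ge\tfrac13\big(\lambda\rho^2/(C\gamma)\big)^{(k-1)/2}.$$

*(c) Let $2\le k\le d$ and $\delta\le\beta\rho/C$. Consider convex $\beta$-smooth losses of Hessian rank at most $k$, with $G=2\beta\rho$ and $\Delta=\beta\rho^2$. Finding a $\delta$-stationary point of (1) requires*
$$N\ge\tfrac13\big(\beta\rho/(C\delta)\big)^{(k-1)/2}.$$

By part (c), the exponent in (4) must be linear in $k$. Table 1 combines Theorems 4.4, 4.5 and 4.7 with (2) and (3). Its lower bounds follow from part (b), with $\lambda=\lambda_k$ for a profile and $\lambda=\tau/k$ for the nuclear norm, by optimizing $k$.

**Table 1.** Logarithm of the optimal number of queries for a $\gamma$-optimal perturbation. The worst case is over all dimensions, $\gamma$ is small, and $M=\beta\rho^2/\gamma$. Constants in the third row depend on $\alpha$.

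| Hessian at every point | Convex $L$ | General $L$ |
|---|---|---|
| rank $\le k$, with $k\ge2$ | $\Theta(k\log M)$ | $\Theta(k\log M)$ |
| profile $\beta2^{1-i}$ | $\Theta(\log^2M)$ | $\Theta(\log^2M)$ |
| profile $\beta i^{-\alpha}$, with $\alpha>1$ | $\Theta(M^{1/\alpha})$ | $\Omega(M^{1/\alpha})$ and $O(M^{\min\{1,3/\alpha\}})$ |
| nuclear norm $\le\tau$ | $\Theta(\tau\rho^2/\gamma)$ | $\Theta(\tau\rho^2/\gamma)$ |

Far lookahead can also be used by the minimizing player. This solves (1) globally on a ball, and gives the following dichotomy.

**Theorem 4.8.** *Fix an infinite profile $(\lambda_i)$ with $\lambda_1>0$, and fix $G>0$ and $R\ge\rho$. Consider all losses, in all dimensions, that have this profile and satisfy Assumption 4.2. The following are equivalent.*

1. *$\sum_i\lambda_i<\infty$.*
2. *For every $\gamma>0$, a $\gamma$-optimal perturbation can be found with probability at least $2/3$, using a number of queries independent of $d$.*
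3. *For every $\gamma>0$, the objective $\phi$ can be globally minimized over $\|w-w_0\|\le R$ to accuracy $\gamma$ with probability at least $2/3$, using a number of queries independent of $d$.*

## 5 Conclusion

When the Hessian eigenvalues are uniformly summable, looking far ahead removes the dimension from the cost of SAM's minimax problem. The lookahead distance and the summability of the profile are both necessary. The results are theoretical: they use exact queries, need spectral bounds on all of $\mathbb R^d$, and have large constants. One gap remains in Table 1, namely the exponent for nonconvex losses with a power-law profile.

## References

S. Adly and B. K. Le. Stationarity floors and vanishing perturbations in sharpness-aware minimization. arXiv:2608.06692, 2026.

Anonymous. Lookahead sharpness-aware minimization. Manuscript under double-blind review, n.d.

M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.

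P. Constantine, E. Dow, and Q. Wang. Active subspace methods in theory and practice. *SIAM J. Sci. Comput.*, 2014.

D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.

P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. In *ICLR*, 2021.

M. Fornasier, K. Schnass, and J. Vybíral. Learning functions of few arbitrary linear parameters in high dimensions. *Found. Comput. Math.*, 2012.

B. Ghorbani, S. Krishnan, and Y. Xiao. An investigation into neural net optimization via Hessian eigenvalue density. In *ICML*, 2019.

X. Gong and T. Li. Zeroth-order sharpness-aware learning with exponential tilting. arXiv:2510.16157, 2025.

R. Hamilton. A matrix Harnack estimate for the heat equation. *Comm. Anal. Geom.*, 1993.

C. Jin, P. Netrapalli, and M. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? In *ICML*, 2020.

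Y. Liu, S. Mai, M. Cheng, X. Chen, C.-J. Hsieh, and Y. You. Random sharpness-aware minimization. In *NeurIPS*, 2022.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

D. Ostrovskii, B. Barazandeh, and M. Razaviyayn. Nonconvex-nonconcave min-max optimization with a small maximization domain. arXiv:2110.03950, 2021.

D. Si and C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. In *NeurIPS*, 2023.

I. Sloan and H. Woźniakowski. When are quasi-Monte Carlo algorithms efficient for high dimensional integrals? *J. Complexity*, 1998.

Z. Wang, F. Hutter, M. Zoghi, D. Matheson, and N. de Freitas. Bayesian optimization in a billion dimensions via random embeddings. *JAIR*, 2016.

P. Yue, L. Yang, C. Fang, and Z. Lin. Zeroth-order optimization with weak dimension dependency. In *COLT*, 2023.

## A Proofs

Throughout, $\xi\sim\mathcal N(0,I_d)$.

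### A.1 A Laplace inequality

Call $V:\mathbb R^d\to[0,\infty)$ *$b$-admissible* if it is $C^2$ and $s_u(\nabla^2V(x))\le bS(u)$ for all $x$ and all $u>0$. The function $S$ is Lipschitz and at most $d\beta$. In particular, an admissible function has a bounded Hessian.

**Lemma A.1.** *If $V$ is $b$-admissible, then for all $a\in\mathbb R^d$ and $t,s>0$,*
$$\mathbb E\,e^{-tV(a+\sqrt s\,\xi)}\ge\exp\left(-tV(a)-\frac b2K\Big(\frac1{ts}\Big)\right).$$

*Proof.* Let $U(a,s)=-\log\mathbb E\,e^{-tV(a+\sqrt s\xi)}$. This function is continuous for $s\ge0$ and smooth for $s>0$, with $U(a,0)=tV(a)$. Since $e^{-U}$ solves the heat equation,
$$\partial_sU=\tfrac12\operatorname{tr}\nabla^2U-\tfrac12\|\nabla U\|^2\le\tfrac12\operatorname{tr}\nabla^2U.\tag{5}$$
Up to a term that depends only on $s$,
$$U(a,s)=\frac{\|a\|^2}{2s}-\log\int e^{\langle a,x\rangle/s}\,e^{-tV(x)-\|x\|^2/(2s)}\,dx.$$
The logarithm is convex in $a$. Hence
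$$\nabla^2U\preceq I/s,\tag{6}$$
which is the Euclidean case of Hamilton's (1993) estimate.

Fix $\bar s,\nu>0$. On $\mathbb R^d\times[0,\bar s]$, with $K(\infty)=0$, define
$$\Psi(a,s)=U(a,s)-tV(a)-\tfrac b2K\big(1/(ts)\big)-\nu\|a\|^2-\nu(d+1)s.$$
By Jensen's inequality and the bounded Hessian of $V$, the difference $U-tV$ is bounded above on this set. So $\Psi$ attains its maximum.

Suppose the maximum is attained at a point with $s>0$. There, $\partial_s\Psi\ge0$ and $\nabla^2U\preceq t\nabla^2V+2\nu I$. Let $h_i$ be the $i$th largest eigenvalue of $\nabla^2V(a)$. By (6) and Weyl's monotonicity theorem, the $i$th largest eigenvalue of $\nabla^2U$ is at most $\min\{1/s,\,t|h_i|\}+2\nu$. Summing over $i$ and using (5),
$$\partial_sU\le\tfrac{bt}{2}S\big(1/(ts)\big)+\nu d.$$
On the other hand, $\frac{d}{ds}K(1/(ts))=tS(1/(ts))$. Thus $\partial_s\Psi\le-\nu$, a contradiction.

The maximum is therefore attained at $s=0$, where $\Psi\le0$. Letting $\nu\to0$ proves the lemma. □

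**Lemma A.2.** *Let $V$ be $b$-admissible, with $V(a)=0$ and $\|a-w\|\le\rho$. For $\theta,\kappa,\hat w$ as in Theorem 4.3,*
$$\Pr\left[V(\hat w)\le(1+b/2)\theta\rho^2\right]\ge\tfrac14e^{-(b+1)\kappa}.$$

*Proof.* Put $s=\rho^2/\kappa$ and $t=\kappa/(\theta\rho^2)$, so that $1/(ts)=\theta$. Let $P_x=\mathcal N(x,sI)$ and $A=\{V\le(1+b/2)\theta\rho^2\}$. By Lemma A.1 and $V\ge0$,
$$e^{-b\kappa/2}\le\int e^{-tV}dP_a\le P_a(A)+e^{-(1+b/2)\kappa}.$$
Since $\kappa\ge1$, this gives $P_a(A)\ge\frac12e^{-b\kappa/2}$. By Cauchy–Schwarz,
$$P_a(A)^2\le P_w(A)\int\Big(\frac{dP_a}{dP_w}\Big)^2dP_w=P_w(A)\,e^{\|a-w\|^2/s}\le P_w(A)\,e^{\kappa}.\qquad\square$$

### A.2 Proof of Theorem 4.3

Let $\tilde L(x)=L(x)-\langle\nabla L(a),x\rangle$, and define
$$E(x)=\min_y\ \tilde L(y)+\beta\|y-x\|^2,\qquad V=\tilde L-E.$$
The minimization is strongly convex. At $x=a$ its solution is $a$, so $V(a)=0$. Bounding $\tilde L(y)$ by its quadratic upper model at $x$ gives
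$$V(x)\ge\frac{\|\nabla L(x)-\nabla L(a)\|^2}{6\beta}.\tag{7}$$

Next we show that $V$ is 3-admissible. The minimizer $y(x)$ solves $\nabla\tilde L(y)+2\beta(y-x)=0$, so it is $C^1$ by the implicit function theorem. Also, $\nabla E(x)=\nabla\tilde L(y(x))$. With $H=\nabla^2L(y(x))$, we obtain
$$\nabla^2E(x)=H\big(I+H/(2\beta)\big)^{-1}.$$
Each eigenvalue of this matrix is at most twice the corresponding eigenvalue of $H$ in absolute value. Thus $s_u(\nabla^2E)\le2S(u)$.

By the Eckart–Young–Mirsky theorem,
$$s_u(A)=\min_B\ \big\{u\operatorname{rank}B+\|A-B\|_*\big\}.$$
Rank and nuclear norm are subadditive, so $s_u$ is subadditive too. Hence $s_u(\nabla^2V)\le3S(u)$.

Lemma A.2 now gives $V(\hat w)\le\frac52\theta\rho^2$ with probability at least $\frac14e^{-4\kappa}$. On this event, (7) bounds the squared gradient error by $15\beta\theta\rho^2$. □

### A.3 Proof of Theorem 4.4

It suffices to show that one sample gives a $\gamma$-optimal perturbation with probability at least $\frac14e^{-5\kappa}$. Write $\hat g=\nabla L(\hat w)$ and $\hat\epsilon=\Gamma_{\rho,c}(\hat g)$. We use the elementary inequality
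$$\left\|\frac q{\|q\|}-\frac{q'}{\|q'\|}\right\|\le\frac{2\|q-q'\|}{\|q\|}.\tag{8}$$

**General losses.** Add one coordinate, and maximize $F(\epsilon,z)=L(w+\epsilon)+cz$ over the ball of radius $\rho$ in $\mathbb R^{d+1}$. Let $v^*=(\epsilon^*,z^*)$ be a maximizer, so that $F(v^*)\ge\phi(w)$.

Put $g^*=\nabla L(w+\epsilon^*)$. The gradient $(g^*,c)$ of $F$ is nonzero. Therefore $\|v^*\|=\rho$ and
$$(g^*,c)=\mu v^*,\qquad\mu\ge\frac c\rho=\frac{\gamma}{2\rho^2}.$$
Let $\hat v=\rho(\hat g,c)/\|(\hat g,c)\|$, whose first $d$ coordinates are $\hat\epsilon$. By (8), $\|\hat v-v^*\|\le2\|\hat g-g^*\|/\mu$. Both vectors have norm $\rho$, so $\langle v^*,\hat v-v^*\rangle=-\frac12\|\hat v-v^*\|^2$. Smoothness gives
$$F(v^*)-F(\hat v)\le\frac{\mu+\beta}2\|\hat v-v^*\|^2\le\frac{2(\mu+\beta)}{\mu^2}\|\hat g-g^*\|^2\le\frac{16\beta\rho^4}{\gamma^2}\|\hat g-g^*\|^2.$$
The last step uses the lower bound on $\mu$ and $\gamma\le\beta\rho^2$.

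Apply Theorem 4.3 with $a=w+\epsilon^*$. With probability at least $\frac14e^{-4\kappa}$, the right side is at most $256\beta^2\rho^6\theta/\gamma^2=\gamma/2$. In that case,
$$L(w+\hat\epsilon)\ge F(\hat v)-c\rho\ge\phi(w)-\gamma.$$

**Convex losses.** Let $a$ maximize $L$ on the ball of radius $\rho$ around $w$. Define
$$D(x)=L(x)-L(a)-\langle\nabla L(a),x-a\rangle,\qquad V(x)=D(2x-a).$$
Then $V$ is 4-admissible and $V(a)=0$. Since $D$ is convex and nonnegative,
$$L(a)-L(\hat w)-\langle\hat g,a-\hat w\rangle=\langle\nabla D(\hat w),\hat w-a\rangle-D(\hat w)\le D(2\hat w-a)-2D(\hat w)\le V(\hat w).$$
Moreover, $\langle\hat g,\hat\epsilon\rangle\ge\rho\|\hat g\|-c\rho\ge\langle\hat g,a-w\rangle-\gamma/2$. By convexity of $L$,
$$L(w+\hat\epsilon)\ge L(\hat w)+\langle\hat g,w+\hat\epsilon-\hat w\rangle\ge L(a)-V(\hat w)-\gamma/2.$$
By Lemma A.2, $V(\hat w)\le3\theta\rho^2=\gamma/2$ with probability at least $\frac14e^{-5\kappa}$. □

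### A.4 Proof of Theorem 4.5

We obtain error $9\gamma$, which suffices after rescaling $\gamma$. Normalize $w=0$ and $\rho=\gamma=1$, so that $\tau\ge1$. In this proof, $C$ denotes absolute constants.

Put $\sigma^2=1/\tau$, and write $F_\sigma(x)=\mathbb EF(x+\sigma\xi)$. Let $\tilde L(x)=L(x)-L(0)-\langle\nabla L(0),x\rangle$. The trace bound gives $|L_\sigma-L|\le\frac12$, and the same holds for $\tilde L$.

**Moments.** Let $W_x=\exp(\langle x,\xi\rangle/\sigma-\|x\|^2/(2\sigma^2))$. For scalar or vector $F$,
$$\mathbb E[F(\sigma\xi)W_x]=F_\sigma(x),\qquad\mathbb E\|F(\sigma\xi)W_x\|^2=e^{\tau\|x\|^2}\,\mathbb E\|F(2x+\sigma\xi)\|^2.\tag{9}$$
The function $\tilde L_\sigma$ is $\tau$-smooth, and is bounded by $5\tau$ in absolute value on the ball of radius 3. So its gradient is at most $11\tau$ on the ball of radius 2.

By the Gaussian Poincaré inequality, $\nabla\tilde L(2x+\sigma\xi)$ has total variance at most $\sigma^2\tau^2=\tau$. A second application bounds the variance of $\tilde L(2x+\sigma\xi)$ by $C\tau$ when $\|x\|\le1$. Thus, for $\|x\|\le1$ and $F\in\{\tilde L,\nabla\tilde L\}$, the second moment in (9) is at most $C\tau^2e^\tau$.

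**Finding a subspace.** Let $\mathcal E$ be the span of $\nabla L(0)$ and $n=\lceil C\tau^4e^\tau\rceil$ gradients $\nabla L(\sigma\xi_j)$. Let $(x^*,z^*)$ maximize $L_\sigma(x)+z$ on the unit ball of $\mathbb R^{d+1}$. Then $L(x^*)\ge\phi(0)-2$ and, as in Section A.3, $x^*=\Gamma_{1,1}(\nabla L_\sigma(x^*))$.

By (9), the vector
$$\nabla L(0)+\frac1n\sum_j\nabla\tilde L(\sigma\xi_j)W_{x^*}(\xi_j)$$
estimates $\nabla L_\sigma(x^*)$ with mean squared error at most $C\tau^2e^\tau/n$. This vector lies in $\mathcal E$, and $x^*$ equals $\nabla L_\sigma(x^*)$ times a factor of at most one. So, if the constant in $n$ is large enough, $\operatorname{dist}(x^*,\mathcal E)\le1/\tau$ with probability at least $0.9$.

Projecting $x^*$ onto $\mathcal E$ preserves the linear part of $L$, and $\tilde L$ is $\tau$-Lipschitz on the unit ball. The unit ball of $\mathcal E$ therefore contains a point with loss at least $\phi(0)-3$.

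**Searching the subspace.** Take a $(1/\tau)$-net of this ball with at most $(3\tau)^{n+1}$ points. Query $C\tau^2e^\tau n\log(3\tau)$ fresh Gaussian points. By (9), median-of-means estimation and a union bound give $\tilde L_\sigma$ within error 1 at all net points, with probability at least $0.9$.

This determines $L$ within error $5/2$ on the whole unit ball of $\mathcal E$. Maximizing the estimate to accuracy 1 gives loss at least $\phi(0)-9$. The number of queries is $e^{O(\tau)}$. □

### A.5 Proof of Theorem 4.6

This is the argument of Davis & Drusvyatskiy (2019) and Jin et al. (2020). By Theorem 4.4 and a union bound, all $\epsilon_t$ are $\gamma$-optimal with probability at least $1-p$.

Let $g_t=\nabla L(w_t+\epsilon_t)$, and let $z_t$ attain $\Phi(w_t)$. Then
$$\phi(w_t)-\beta\|z_t-w_t\|^2\ge\phi(z_t)\ge L(z_t+\epsilon_t)\ge\phi(w_t)-\gamma+\langle g_t,z_t-w_t\rangle-\tfrac\beta2\|z_t-w_t\|^2.$$
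Hence $\langle g_t,z_t-w_t\rangle\le\gamma-\|\nabla\Phi(w_t)\|^2/(8\beta)$. It follows that
$$\Phi(w_{t+1})\le\phi(z_t)+\beta\|z_t-w_t+\eta g_t\|^2\le\Phi(w_t)-\tfrac\eta4\|\nabla\Phi(w_t)\|^2+2\beta\eta\gamma+\beta\eta^2G^2.$$
Sum over $t$, use $\Phi(w_0)-\inf\Phi\le\Delta$, and substitute $\eta$. □

### A.6 Lower bounds

We use the hidden-bump method (Nemirovski & Yudin, 1983), with $w=w_0=0$. Suppose a random loss agrees with a fixed loss $L_0$ outside a random closed set. Suppose also that each allowed query or output point lies in this set with probability at most $q$.

Fix the algorithm's random seed and run it on $L_0$. With probability at least $1-Nq$, its run on the random loss is identical. If success requires an output inside the set, then the success probability is at most $(N+1)q$.

**Proof of Proposition 3.1.** Choose a convex $C^2$ function $h$ with $h=0$ on $(-\infty,\rho/2]$, $h''\le\beta$ and $h(\rho)\ge\beta\rho^2/9$. Let $L(x)=h(\langle v,x\rangle)$, with $v$ uniform on the sphere. A successful output has $\langle v,\epsilon\rangle\ge\rho/2$. For $\|x\|\le r$, the spherical-cap bound gives
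$$\Pr[\langle v,x\rangle\ge\rho/2]\le e^{-d\rho^2/(8r^2)}.$$
So $(N+1)e^{-d\rho^2/(8r^2)}\ge2/3$, which implies the claim. □

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/2]$ and 0 on $[1,\infty)$. Choose an absolute $C_0\ge1$ such that $x\mapsto\chi(\|x\|^2)$ has Hessian norm at most $C_0/2$ in every dimension. We prove Theorem 4.7 with $C=128C_0$.

**Proof of Theorem 4.7(a).** Let $u_1,\dots,u_d$ be a uniformly random orthonormal basis. Independently, let $y$ be uniform on $[\rho/4,\rho/2]$. Put $a_i=\lambda_i/(C_0\gamma)$ and $z_i=\langle u_i,x\rangle$, and define
$$L(x)=2\gamma\,\chi\Big(a_1(z_1-y)^2+\sum_{i\ge2}a_iz_i^2\Big).\tag{10}$$
In this basis, $-\operatorname{diag}(\lambda_i)\preceq\nabla^2L\preceq\operatorname{diag}(\lambda_i)$, so $L$ has the required profile. Since $\phi(0)=2\gamma$, a successful output lies in the support of $L$.

Let $b_i=a_i\rho^2/64$. The hypothesis on $\gamma$ gives $b_1\ge2$. A point in the support satisfies $|z_1-y|\le a_1^{-1/2}\le\rho/8$. Hence $z_1\ge\rho/8$, and so $\sum_{i\ge2}b_iz_i^2\le z_1^2$.

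For fixed $x\ne0$, the direction of $z$ is uniform. The last event therefore has probability
$$\Pr\Big[\sum_{i\ge2}b_i\xi_i^2\le\xi_1^2\Big]\le\mathbb E\exp\Big(\frac{\xi_1^2-\sum_{i\ge2}b_i\xi_i^2}{4}\Big)=\sqrt2\prod_{i\ge2}(1+b_i/2)^{-1/2}.$$
Given the basis, the event $|z_1-y|\le a_1^{-1/2}$ has probability at most $b_1^{-1/2}\le(1+b_1/2)^{-1/2}$. Thus $q\le\sqrt2\prod_{i\ge1}(1+b_i/2)^{-1/2}$, where $b_i/2=\rho^2\lambda_i/(C\gamma)$. □

**Proof of Theorem 4.7(b).** We work in $\mathbb R^k$, and let the loss ignore any other coordinates. Let $L_0(x)=f(\|x\|)$. Here $f$ is $C^2$, equals $\lambda s^2/4$ for $s\le3\rho$, satisfies $0\le f''\le\lambda/2$, and is affine beyond $4\rho$.

For a uniform unit vector $v$ and a height $A$, set
$$L_v(x)=L_0(x)+A\,\chi\big(\|x-\rho v\|^2/r^2\big),\qquad r^2=C_0A/\lambda.$$
If $r\le\rho/2$, then $0\preceq\nabla^2L_v\preceq\lambda I$ and $\|\nabla L_v\|\le2\lambda\rho$.

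The vectors $v$ whose bump contains a fixed point lie in a cap of chordal radius $2r/\rho\le1$. Hence $q\le(2r/\rho)^{k-1}$. Take $A=2\gamma$. Then $r\le\rho/2$, and every $\gamma$-optimal perturbation lies in the bump. □

**Proof of Theorem 4.7(c).** Use the same losses with $\lambda=\beta$ and $A=16\delta\rho$. Write $\phi_0$ and $\phi_v$ for their SAM objectives. Both are convex and nonnegative, and both are at most $\beta\rho^2$ at the origin.

We have $\phi_0(z)=f(\|z\|+\rho)$. Away from zero, its gradient has norm at least $\beta\rho/2>\delta$. Every $\delta$-stationary point of $\phi_0$ therefore satisfies $\|w\|\le\delta/(2\beta)$.

We claim that no such $w$ is $\delta$-stationary for $\phi_v$. Put $t=A/(\beta\rho)\le\rho/2$, and note that $\phi_v(0)=\beta\rho^2/4+A$. Consider any $x$ with $\|x+tv\|\le\rho$.

- If $x$ is outside the bump, then $L_v(x)\le\beta(\rho+t)^2/4\le\beta\rho^2/4+3A/4$.
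- If $x$ is inside the bump, then $\langle x,v\rangle\ge\rho/2$. So $\|x\|^2\le\rho^2-t\rho$, and again $L_v(x)\le\beta\rho^2/4+3A/4$.

Thus $\phi_v(-tv)\le\phi_v(0)-4\delta\rho$.

If $w$ were $\delta$-stationary for $\phi_v$, some $z$ with $\|z\|\le\delta/\beta$ would have a subgradient of norm at most $\delta$. Convexity and the $2\beta\rho$-Lipschitz bound would then give
$$\phi_v(-tv)\ge\phi_v(z)-\delta\rho\ge\phi_v(0)-3\delta\rho,$$
a contradiction.

An algorithm that succeeds on $L_0$ with probability $2/3$ therefore fails on $L_v$ with probability at least $2/3-Nq$. Hence $Nq\ge1/3$. □

### A.7 Proof of Theorem 4.8

**(1) implies (2).** Take $\beta=\lambda_1$. By (3), $K(\theta)\le4\sum_i\lambda_i/\theta$ in every dimension. Apply Theorem 4.4, decreasing $\gamma$ if necessary.

**(1) implies (3).** Take $w_0=0$, and let $\phi^*$ be the minimum of $\phi$ on the ball of radius $R$. Set
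$$c=\frac\gamma{4R},\qquad\zeta=\frac{\gamma^2}{64GR^2},\qquad m=\Big\lceil\frac{G^2}{\zeta^2}\Big\rceil,\qquad\theta=\frac{\zeta^2}{64\beta R^2},\qquad\kappa=1+\frac4\theta\sum_i\lambda_i.$$

Let $(w^*,z^*)$ minimize $\phi(w)+cz$ on the ball of radius $R$ in $\mathbb R^{d+1}$. Then $\phi(w^*)\le\phi^*+\gamma/4$. By Danskin's theorem, every subgradient of $\phi$ at $w^*$ lies in the convex hull of $\{\nabla L(w^*+\epsilon):\|\epsilon\|\le\rho\}$. First-order optimality gives a vector $g^*$ in this hull with
$$w^*=-\Gamma_{R,c}(g^*).$$

We now use Maurey's sampling argument. The average of $m$ independent draws from a convex combination representing $g^*$ has mean squared error at most $G^2/m$. So there are points $a_1,\dots,a_m$, of norm at most $2R$, whose average gradient is within $\zeta$ of $g^*$.

The algorithm draws $m$ independent points from $\mathcal N(0,4R^2I/\kappa)$ and averages their gradients to obtain $\bar g$. It proposes $\bar w=-\Gamma_{R,c}(\bar g)$, which is feasible.

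Apply Theorem 4.3 with radius $2R$. With probability at least $(\frac14e^{-4\kappa})^m$, the $j$th sampled gradient is within $\zeta$ of $\nabla L(a_j)$ for every $j$. Then $\|\bar g-g^*\|\le2\zeta$. Since $\phi$ is $G$-Lipschitz, (8) gives
$$\phi(\bar w)\le\phi(w^*)+G\cdot\frac{2R}c\cdot2\zeta\le\phi^*+\frac\gamma2.$$

Among $\lceil2(4e^{4\kappa})^m\rceil$ independent proposals, one satisfies this bound with probability at least $1-e^{-2}$. Use Theorem 4.4 to estimate $\phi$ from below, within $\gamma/2$, at all proposals, with total failure probability at most $1/10$. The proposal with the smallest estimate then has objective at most $\phi^*+\gamma$. No parameter depends on $d$.

**If (1) fails, then (2) and (3) fail.** The loss (10) has gradient $O(\sqrt{\gamma\lambda_1})$. Fix $\gamma\le\lambda_1\rho^2/C$ so small that this gradient is at most $G$.

Use (10) with the first $m$ terms of the profile, and set the remaining $a_i$ to zero. In every dimension $d\ge m$, a fixed point lies in the support with probability at most
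$$q_m=\sqrt2\prod_{i\le m}\Big(1+\frac{\rho^2\lambda_i}{C\gamma}\Big)^{-1/2}.$$
Since $\sum_i\lambda_i=\infty$, we have $q_m\to0$. This rules out (2).

For (3), note that $L\ge0$ and that its support lies in $\{z_1\ge\rho/8\}$. Hence $\phi^*=\phi(-Ru_1)=0$. Let $w$ be the algorithm's output on the zero loss, with $\|w\|\le R$. For fixed $m$, with probability tending to one as $d\to\infty$,
$$|\langle u_1,w\rangle|\le\rho/2\qquad\text{and}\qquad\sum_{2\le i\le m}a_i\langle u_i,w\rangle^2\le1/2.$$
On this event, the perturbation $(y-\langle u_1,w\rangle)u_1$ is feasible and gives $\phi(w)=2\gamma$. An algorithm with $N$ queries thus succeeds with probability at most $Nq_m+o(1)$. Taking first $m$ and then $d$ large rules out (3). □
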